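\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ep}{\varepsilon}

\title{{\bf Approximation Error of Bayesian Benchmarking via Entropic Tilting: A Counterexample and a Short Proof of the Corrected Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}
Entropic tilting adjusts a posterior distribution for $m$ small areas so that it agrees with a benchmark. The main theorem of Sugasawa, Kobayashi and Kawakubo asserts that, for weights of order $m^{-1}$, the Kullback-Leibler divergence between the tilted and original posteriors is $O(m^{-1})$. We show that this is false as stated: in a Fay-Herriot model with a proper prior, it fails for every fixed benchmark. We then prove a corrected theorem by a short argument based on Jensen's inequality. Let $\delta$ be the amount by which the original posterior mean misses the benchmark. Under second- and third-moment conditions, and for $\|\delta\|$ below a fixed threshold, the divergence in either direction is at most a constant times $m\|\delta\|^2$. The asserted rate therefore holds when $\delta=O(m^{-1})$. This condition is also necessary when the posterior of the aggregate concentrates at the usual rate.

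\bigskip\noindent
{\bf Key words}: cumulant generating function; Kullback-Leibler divergence; small area estimation

\section{Introduction}

Small area models, such as those of \cite{fay1979} and \cite{clayton1987}, stabilize noisy direct estimates by linking the areas through common parameters; see \cite{rao2015}. A weighted average of the resulting estimates seldom reproduces the figure published for the whole population. Benchmarking removes this disagreement, and one would like to know how much it changes the inference.

For point estimation, \cite{wang2008} and \cite{bell2013} studied optimal benchmarked predictors, together with models that meet the benchmark automatically. \cite{datta2011} gave a Bayesian decision-theoretic solution. \cite{steorts2013} showed that benchmarking adds $O(m^{-1})$ to the mean squared error of an empirical Bayes estimator, where $m$ is the number of areas.

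Other methods benchmark the whole posterior. \cite{janicki2017} used minimum discrimination information, and \cite{bhowmick2026a,bhowmick2026b} recently built the constraint into the prior. \cite{skk2024}, hereafter SKK, replace the posterior $f$ by its information projection $g$ onto the constraint \citep{csiszar1975}, an operation known as entropic tilting. Their Theorem~1 states that $\KL(g|f)=O(m^{-1})$ as soon as the benchmarking weights are $O(m^{-1})$. Their argument expands products over all areas in order to bound the tilting parameter, and then applies a Laplace approximation and a Taylor expansion. We know of no other proof and of no earlier correction.

That statement cannot be proved at full strength, because it is false (Proposition~\ref{prop:counter}). It omits a condition on the discrepancy $\delta$ between the original posterior mean and the benchmark. We prove instead a finite-sample bound of order $m\|\delta\|^2$ (Theorem~\ref{thm:main}), which gives the conclusion of SKK when $\delta=O(m^{-1})$. For regular posteriors, the conclusion holds in no other case (Theorem~\ref{thm:iff}). The bound covers hierarchical and empirical Bayes posteriors, several constraints, and both directions of the divergence. Its proof removes the hyperparameters by one application of Jensen's inequality, so their posterior need not be smooth, concentrated or of fixed dimension.

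The tools are classical. The identities for the divergence within an exponential family go back at least to \cite{kullback1959}; see \cite{dymetman2026} for a recent account. \citet[Sections~3.6 and 4.2]{tallman2022} give the exact divergence for a normal baseline and a local quadratic approximation for a general one, and Theorem~\ref{thm:main} can be read as a version of that approximation that is uniform in $m$. Bounding a Lagrange multiplier through the curvature of the dual objective is standard in empirical likelihood \citep{owen1990,newey2004}. Our contribution is the counterexample and the adaptation of this device to hierarchical posteriors.

Section~2 gives the setting, the counterexample and the two theorems. Section~3 applies them to the Fay-Herriot and Poisson-gamma models, and Section~4 concludes. The theorems are proved in the Appendix.

\section{Approximation Error under Entropic Tilting}

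\subsection{Hierarchical posterior and its tilted version}

Fix the data $y$. As in SKK, the area parameters $\theta=(\theta_1,\ldots,\theta_m)$ are independent under the posterior given a hyperparameter $\eta$:
$$
f(\theta|y)=\int\prod_{i=1}^m f(\theta_i|\eta,y)\,\pi(d\eta|y).
$$
Here $\eta$ may include local shrinkage parameters, and a point mass $\pi(\cdot|y)$ gives the empirical Bayes posterior. For weights $w_i$ and an $\mathbb{R}^J$-valued function $h$ with each $h(\theta_i)$ integrable, put
$$
S=\sum_{i=1}^m w_ih(\theta_i),\qquad \delta=E_f[S],\qquad
\Lambda(t)=\log E_f\big[e^{t^\top(S-\delta)}\big]\in[0,\infty].
$$
The benchmark requires $S$ to have mean zero. For example, $h(\theta_i)=\theta_i-C$ with $\sum_iw_i=1$ benchmarks the weighted mean to $C$. The tilted posterior is
\begin{equation}\label{tilt}
g(\theta|y)=\exp\{\gamma^\top(S-\delta)-\Lambda(\gamma)\}f(\theta|y),
\end{equation}
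where $\gamma$ satisfies $\Lambda(\gamma)<\infty$ and $E_g[S]=0$. Like SKK, we take the existence of $\gamma$ as part of the setting; Appendix~A3 verifies it for the applications below.

We write $\KL(g|f)=E_g[\log(g/f)]$. SKK state their theorem for $\KL(g|f)$, whereas their proof evaluates $\KL(f|g)$, so we treat both. The first version of their paper has a single constraint and $O_p(m^{-1})$ in place of $O(m^{-1})$. The counterexample applies to that version too.

\subsection{A counterexample}

Suppose that $J=1$ and $S\sim N(\delta,\sigma^2)$ under $f$. Then $\Lambda(t)=\sigma^2t^2/2$, and $S\sim N(\delta+\gamma\sigma^2,\sigma^2)$ under (\ref{tilt}). Hence
\begin{equation}\label{normal}
\gamma=-\frac{\delta}{\sigma^2},\qquad \KL(g|f)=\KL(f|g)=\frac{\delta^2}{2\sigma^2}.
\end{equation}
Averaging over many areas makes $\sigma^2$ small, so a given shift of the mean becomes more costly as $m$ grows.

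\begin{prop}\label{prop:counter}
Consider the Fay-Herriot model $y_i|\theta_i\sim N(\theta_i,1)$, $\theta_i|\beta\sim N(\beta,1)$, $\beta\sim N(0,1)$, with $w_i=1/m$ and $h(\theta_i)=\theta_i-C$ for a fixed $C$. With $k=(m+1)/(m+2)$ and $\bar y=m^{-1}\sum_iy_i$,
\begin{equation}\label{counter}
\KL(g|f)=\KL(f|g)=\frac{m(k\bar y-C)^2}{2k}.
\end{equation}
Let the data follow the model with $\beta=\beta^*$. If $C\neq\beta^*$, then $m^{-1}\KL(g|f)\to(C-\beta^*)^2/2$ almost surely. If $C=\beta^*$, then $\KL(g|f)\to\chi_1^2$ in distribution. Thus there is no $C$ for which the divergence tends to zero in probability.
\end{prop}

\begin{proof}
The average $\bar\theta$ has prior $N(0,1+1/m)$ and is a priori independent of the contrasts $\theta_i-\bar\theta$. The likelihood is $\exp\{-m(\bar y-\bar\theta)^2/2\}$ times a function of the contrasts. Therefore $\bar\theta|y\sim N(k\bar y,k/m)$, and (\ref{normal}) gives (\ref{counter}). The limits follow because the $y_i$ are independent $N(\beta^*,2)$ variables and $k=1+O(m^{-1})$.
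\end{proof}

The example also locates the error in the argument of SKK. They infer $\gamma=O(1)$ on the grounds that $\gamma$ solves a polynomial equation with $O(1)$ coefficients. However, bounded coefficients do not imply bounded roots. Here the equation is $\delta+(k/m)\gamma=0$, and its root is of order $m\delta$.

\subsection{The corrected error bound}

Let $\ep_i=h(\theta_i)-E_f[h(\theta_i)|\eta]$. We use the following conditions, with constants $a,b>0$ that do not depend on $m$:
\begin{itemize}
\item[(C1)] $\sum_{i=1}^m w_i^2E_f[(t^\top\ep_i)^2]\ge a\|t\|^2/m$ for all $t\in\mathbb{R}^J$;
\item[(C2)] $\sum_{i=1}^m |w_i|^3E_f[\|\ep_i\|^3]\le b/m^2$.
\end{itemize}
Condition (C2) follows from the assumption $w_i=O(m^{-1})$ of SKK when the third moments are bounded on average. Condition (C1) excludes degenerate posteriors, which (\ref{normal}) shows must be excluded in some way. If $\sum_iw_i=1$, then $\sum_iw_i^2\ge1/m$, so (C1) holds whenever the eigenvalues of all the matrices $E_f[\ep_i\ep_i^\top]$ are at least $a$.

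\begin{thm}\label{thm:main}
Under (C1) and (C2), if $\|\delta\|<a^2/(8b)$, then
$$
\|\gamma\|\le\frac{4m}{a}\|\delta\|
\qquad\text{and}\qquad
\KL(g|f)+\KL(f|g)\le\frac{4m}{a}\|\delta\|^2 .
$$
In particular, both divergences are $O(m^{-1})$ when $\delta=O(m^{-1})$.
\end{thm}

The proof is in Appendix~A1. The inequalities hold for each $m$ and $y$ separately. They therefore also give the rate $O_p(m^{-1})$ when $a$ and $b$ are allowed to vary with the data and $1/a$, $b$ and $m\delta$ are $O_p(1)$. The order $m\|\delta\|^2$ is attained in Proposition~\ref{prop:counter}, where $\ep_i\sim N(0,1/2)$ and one may take $a=1/2$ and $b=1$.

For the converse, we ask that the posterior of $S$ has the usual spread $m^{-1/2}$:
\begin{itemize}
\item[(C3)] $E_f[\|S-\delta\|^2e^{R\|S-\delta\|}]=O(m^{-1})$ for each fixed $R>0$.
\end{itemize}
If $S$ is normal or uniformly bounded, this says only that its posterior variance is $O(m^{-1})$.

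\begin{thm}\label{thm:iff}
Under (C1)--(C3), the following are equivalent:
(i) $\delta=O(m^{-1})$; (ii) $\KL(f|g)=O(m^{-1})$; (iii) $\gamma=O(1)$; (iv) $\KL(g|f)=O(m^{-1})$.
\end{thm}

The proof is in Appendix~A2. For such posteriors, Theorem~\ref{thm:main} thus covers every case in which the conclusion of SKK is true, and their intermediate claim $\gamma=O(1)$ is equivalent to that conclusion.

Sampling error alone typically makes $\delta$ of order $m^{-1/2}$, as in Proposition~\ref{prop:counter} with $C=\beta^*$. The rate $m^{-1}$ then survives per area. Apply the factor in (\ref{tilt}) to the joint posterior of $(\theta,\eta)$. This leaves the divergence unchanged and keeps the $\theta_i$ conditionally independent. Under the assumptions of Theorem~\ref{thm:main}, the chain rule gives
$$
\frac1m\sum_{i=1}^mE_g\Big[\KL\big(g(\theta_i|\eta,y)\,\big|\,f(\theta_i|\eta,y)\big)\Big]
\le\frac1m\KL(g|f)\le\frac4a\|\delta\|^2,
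$$
which is $O(m^{-1})$ for $\delta=O(m^{-1/2})$. In the empirical Bayes case, the left side is the average divergence between the marginal posteriors. This is a natural counterpart of the result of \cite{steorts2013}, which also concerns one area at a time.

\section{Illustrative Models and Benchmarks}

The condition $\delta=O(m^{-1})$ is restrictive, but it arises naturally when the benchmark is the precision-weighted mean of the direct estimates and the model has an intercept. This is a Bayesian form of the self-benchmarking property studied by \cite{wang2008} and \cite{bell2013}.

\subsection{General Fay-Herriot model}\label{sec:FH}

Let $y_i|\theta_i\sim N(\theta_i,D_i)$, $\theta_i=\beta_0+v_i$ and $v_i\sim N(x_i^\top\beta,Au_i)$, with the $D_i$ bounded away from $0$ and $\infty$. Give $(\beta,A,u_1,\ldots,u_m)$ any proper prior, which allows Laplace and horseshoe random effects, and independently let $\beta_0\sim N(0,\tau^2)$. Set
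$$
P=\sum_{i=1}^mD_i^{-1},\qquad w_i=\frac{1}{PD_i},\qquad \bar y_w=\sum_{i=1}^mw_iy_i,\qquad h(\theta_i)=\theta_i-C.
$$
The full conditional of the intercept is
\begin{equation}\label{intercept}
\beta_0|v,y\sim N\left(\frac{P(\bar y_w-\sum_iw_iv_i)}{P+\tau^{-2}},\ \frac{1}{P+\tau^{-2}}\right).
\end{equation}

For the internal benchmark $C=\bar y_w$, the mean in (\ref{intercept}) gives $P\,E_f[S|v]=-\tau^{-2}E_f[\beta_0|v]$. Hence $\delta=-E_f[\beta_0]/(\tau^2P)$, where $P$ is of order $m$. Given $\eta=(\beta_0,\beta,A,u)$, the variable $\ep_i$ is normal with variance $\sigma_i^2=Au_iD_i/(Au_i+D_i)\le D_i$. So (C2) always holds, and (C1) holds if $m^{-1}\sum_iE_f[\sigma_i^2]$ is bounded away from zero. If, in addition, $E_f[\beta_0]$ is bounded, Theorem~\ref{thm:main} gives the rate $O(m^{-1})$.

External benchmarks behave differently. Take a flat prior on $\beta_0$, that is, $\tau^{-2}=0$. By (\ref{intercept}), $\sum_iw_i\theta_i$ has posterior $N(\bar y_w,1/P)$, so both divergences equal $P(\bar y_w-C)^2/2$ by (\ref{normal}). Suppose the benchmark is perfect, meaning that $C=\sum_iw_i\theta_i^*$ for the true values $\theta_i^*$. Then $\bar y_w-C\sim N(0,1/P)$, and the divergence has sampling distribution $\chi_1^2/2$ for every $m$. The failure in Proposition~\ref{prop:counter} thus persists with covariates, unknown variance components and shrinkage priors.

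\subsection{Poisson-gamma model}\label{sec:PG}

Let $z_i|\lambda_i\sim{\rm Po}(n_i\lambda_i)$ and $\lambda_i\sim{\rm Ga}(\nu\exp(\beta_0+x_i^\top\beta),\nu)$. Take independent priors $\beta_0\sim N(0,\tau^2)$ and $\nu\sim{\rm Ga}(c_0,d_0)$, and any independent proper prior on $\beta$. With $n=\sum_in_i$, set $w_i=n_i/n$, $C=\sum_iz_i/n$ and $S=\sum_iw_i\lambda_i-C$. The mortality application in SKK has this form.

To compute $\delta$, change variables to $s=-\log\nu$, $\kappa=\beta_0+\log\nu$ and $G_i=\nu\lambda_i$. Given the hyperparameters, $G_i$ has prior ${\rm Ga}(\exp(\kappa+x_i^\top\beta),1)$, which is free of $s$. The full conditional density of $s$ is therefore proportional to $e^{\ell(s)}$, where
$$
\ell(s)=s\sum_{i=1}^mz_i-e^s\sum_{i=1}^mn_iG_i-\frac{(\kappa+s)^2}{2\tau^2}-c_0s-d_0e^{-s}.
$$
Since $e^{\ell(s)}$ vanishes at $\pm\infty$, the derivative $\ell'(s)=-nS-\beta_0/\tau^2-c_0+d_0\nu$ has conditional mean zero. Each of its terms is integrable under the posterior, so
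$$
\delta=\frac{d_0E_f[\nu]-c_0-E_f[\beta_0]/\tau^2}{n}.
$$

Suppose that the $n_i$ are bounded away from $0$ and $\infty$, that $C$ is bounded away from $0$, and that $E_f[\nu]$, $E_f[\beta_0]$ and $m^{-1}\sum_iE_f[\lambda_i^3]$ are bounded. Then $\delta=O(m^{-1})$, and (C2) follows from $E_f[|\ep_i|^3]\le8E_f[\lambda_i^3]$. Given $\eta=(\beta_0,\beta,\nu)$, the posterior of $\lambda_i$ is gamma with shape at least $z_i$ and rate $n_i+\nu$. Jensen's inequality gives $E_f[\ep_i^2]\ge z_i/(n_i+E_f[\nu])^2$, and (C1) follows because $\sum_iz_i=nC$. Theorem~\ref{thm:main} again yields the rate $O(m^{-1})$.

\section{Concluding remarks}

The size of the weights does not by itself control the error of entropic tilting. The relevant quantity is $m\|\delta\|^2$, which can be computed from the original posterior sample before any tilting is done. The correction concerns only the error rate: the definition of the tilted posterior in SKK and its optimality as an information projection are unaffected.

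\vspace{0.5cm}
\appendix
\begin{center}
{\bf {\large Appendix A1: Proof of Theorem~\ref{thm:main}}}
\end{center}

We first note that if $E[X]=0$, $v=E[X^2]$ and $r=E[|X|^3]<\infty$, then
\begin{equation}\label{elem}
\log E[e^X]\ge (v-r)/2.
\end{equation}
For $r\ge v$, this follows from Jensen's inequality. Otherwise $v^{3/2}\le r<v$, so $v<1$ and $v^2\le r$. The inequality $e^x\ge1+x+x^2/2+x^3/6$, valid for all real $x$, gives $E[e^X]\ge1+z$ with $z=v/2-r/6\in[0,v/2]$. Then $\log(1+z)\ge z-z^2/2\ge v/2-r/6-r/8$, which proves (\ref{elem}).

Write $S-\delta=(E_f[S|\eta]-\delta)+\sum_iw_i\ep_i$. The first term has mean zero, and the $\ep_i$ are independent and centered given $\eta$. Jensen's inequality, followed by (\ref{elem}) given $\eta$ and by (C1) and (C2), yields
$$
\Lambda(t)\ \ge\ E_f\log E_f\big[e^{t^\top(S-\delta)}\big|\eta\big]
\ =\ \sum_{i=1}^mE_f\log E_f\big[e^{w_it^\top\ep_i}\big|\eta\big]
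\ \ge\ \frac{a\|t\|^2}{2m}-\frac{b\|t\|^3}{2m^2}.
$$
Put $\rho=am/(2b)$. The right side is at least $a\|t\|^2/(4m)$ for $\|t\|\le\rho$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the ratio $\Lambda(t)/\|t\|$ is nondecreasing along each ray from the origin. Hence, for all $t$,
\begin{equation}\label{lower}
\Lambda(t)\ge\frac{a}{4m}\|t\|\min(\|t\|,\rho).
\end{equation}

Taking expectations of $\log(g/f)$ in (\ref{tilt}), with $E_f[S]=\delta$ and $E_g[S]=0$, gives
\begin{equation}\label{identity}
\Lambda(\gamma)=\KL(f|g)\ \le\ \KL(f|g)+\KL(g|f)=-\gamma^\top\delta\ \le\ \|\gamma\|\,\|\delta\|.
\end{equation}
By (\ref{lower}) and (\ref{identity}), $\min(\|\gamma\|,\rho)\le4m\|\delta\|/a$. The right side is less than $\rho$ because $\|\delta\|<a^2/(8b)$. So $\|\gamma\|\le4m\|\delta\|/a$, and substituting this into (\ref{identity}) completes the proof. \qed

\vspace{0.5cm}
\begin{center}
{\bf {\large Appendix A2: Proof of Theorem~\ref{thm:iff}}}
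\end{center}

From $e^x\le1+x+x^2e^{|x|}/2$ and (C3), we have $\sup_{\|t\|\le R}\Lambda(t)=O(m^{-1})$ for each fixed $R$.

\smallskip\noindent
(i)$\Rightarrow$(ii). This is Theorem~\ref{thm:main}.

\smallskip\noindent
(ii)$\Rightarrow$(iii). Neither (\ref{lower}) nor (\ref{identity}) requires $\delta$ to be small. Together with (ii), they give $\|\gamma\|\min(\|\gamma\|,\rho)=O(1)$. Since $\rho\to\infty$, it follows that $\gamma=O(1)$.

\smallskip\noindent
(iii)$\Rightarrow$(iv). By Jensen's inequality,
$$
\KL(g|f)\le\log E_g[g/f]=\Lambda(2\gamma)-2\Lambda(\gamma)\le\Lambda(2\gamma)=O(m^{-1}).
$$

\noindent
(iv)$\Rightarrow$(i). Jensen's inequality also gives the Gibbs variational inequality
$$
\Lambda(t)=\log E_g\big[e^{t^\top(S-\delta)}f/g\big]\ge-t^\top\delta-\KL(g|f).
$$
If $\delta\ne0$, take $t=-\delta/\|\delta\|$ to obtain $\|\delta\|\le\KL(g|f)+\Lambda(t)=O(m^{-1})$. \qed

\vspace{0.5cm}
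\begin{center}
{\bf {\large Appendix A3: Existence of the tilting parameter}}
\end{center}

Assume (C1) and (C2). Let $4m\|\delta\|/a<R\le\rho$, and suppose that $\Lambda$ is finite, and hence smooth, on a neighborhood of the ball $\|t\|\le R$. The function $t^\top\delta+\Lambda(t)$ vanishes at the origin and, by (\ref{lower}), is positive on $\|t\|=R$. It therefore has an interior minimizer $\gamma$, at which its gradient $E_g[S]$ is zero.

Under the conditions stated in Section~3 for the two internal benchmarks, $m\delta$ is bounded, so $R$ can be fixed. The priors are proper, and the product of $e^{tS}$ and the likelihood is bounded in the parameters, for every $t$ in Section~\ref{sec:FH} and for $t<n$ in Section~\ref{sec:PG}. Hence $\Lambda$ is finite for those $t$, and $\gamma$ exists for all large $m$.

\end{document}
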